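# The outlier tolerance of matrix optimization based Euclidean embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outliers in distance measurements are often positive, and the nuclear norm plus $l_1$-norm model for Euclidean distance matrices has a sign constraint for this reason. We ask what fraction of the observed distances at every point an adversary may lengthen before this model fails. For $n$ points drawn from an arbitrary log-concave density on $\mathbb R^r$ and $O(r^3n\log^5n)$ random observations, we show that a fraction of order $\sqrt{\log r/r}$ is corrected exactly, and stably under noise. Guarantees based on incoherence give at most the order $1/r$. We also show that the new order is sharp for all sub-Gaussian log-concave laws, and for all log-concave laws when $n\le\exp(r^{1/5})$. The logarithm is due to positivity: outliers of arbitrary sign defeat the model without the sign constraint at a fraction of order $1/\sqrt r$.

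## 1 Introduction

Many localization and data analysis tasks require a point configuration to be reconstructed from some of its pairwise distances. Gross errors in such data often have a known sign. A blocked radio signal, for example, travels along a detour, so the reported distance is too long. The positions of these errors depend on the geometry, and there is little reason to regard them as random.

Ding and Qi [10] proposed a convex model for this situation. It splits the data into a Euclidean distance matrix (EDM) and a nonnegative outlier matrix. Zhang, Zhao and Ding [24] derived error bounds for the model and studied its recovery of the embedding dimension and the outlier support. Their bounds grow with the total number of outliers and do not vanish with the noise. For a different semidefinite program, Ekambaram et al. [11] obtained exact recovery under a non-contractibility condition on the measurement graph. These results do not answer a basic question: how many of the distances at each point may be lengthened, in the worst possible pattern, before the convex model returns a wrong configuration?

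The closest results come from robust principal component analysis. A constant fraction of outliers can be corrected when their support is random [3]. For an arbitrary support, the theory begun by Chandrasekaran et al. [4] and sharpened by Hsu et al. [16] allows a fraction of order $1/(\mu_0r)$ in each row, where $\mu_0\ge1$ is the incoherence parameter. Extensions to missing entries [7, 8] have the same limitation, and the approach has been adapted to distance data in [9, 19]. For Gaussian points, $1/(\mu_0r)$ has order $1/(r+\log n)$. Adversaries with a budget at each point have also been studied for direction measurements [15].

In this paper, we show that the answer for the nuclear norm plus $l_1$-norm EDM model is $\sqrt{\log r/r}$. The recovery guarantee holds for every log-concave density, including Gaussian laws and uniform laws on convex bodies. It involves no incoherence parameter, condition number or bound on the size of the outliers. The matching attack uses an expander graph to make the model prefer a false configuration. We know of no earlier guarantee for this model beyond the order $1/r$.

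With complete noiseless data the model is a form of maximum variance unfolding [23], whose dual variables are nonnegative edge weights [21]. Weights of bounded size lead only to the order $1/\sqrt r$. We use weights that grow exponentially with the inner product of the two points, and the main difficulty is that the adversary can corrupt the heavy pairs. We overcome it by showing that the substantially negative entries of a Gram matrix cannot concentrate on those pairs. The proof borrows several known ideas: the linearization of inner product kernels [12], the combination of Poincaré inequalities with Stein's method [5], and random hyperplane rounding [14]. A central limit theorem for inner products of log-concave vectors was studied in [17]; we prove the version needed here.

Section 2 describes the model. Section 3 proves the recovery error bounds, and Section 4 determines the outlier tolerance. The examples in Section 5 show the roles of the sign of the outliers and of the distribution of the points. Section 6 concludes the paper.

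We use the following notation.

- $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm.
- For an $n\times n$ matrix $A$, let $[A]=n^{-2}\sum_{i,j}A_{ij}$. Inside such brackets, products, powers, absolute values and the positive and negative parts $A_+,A_-$ are entrywise. The indicator matrix of a set $B$ of pairs is $1_B$.
- $\operatorname{av}_{i\in U}$ means $n^{-1}\sum_{i\in U}$, and $\operatorname{av}_i$ means $n^{-1}\sum_{i=1}^n$.
- $c$ and $C$ are positive absolute constants. We write $a\lesssim b$ if $a\le C(\log r)^Cb$. A quantity $o(1)$ tends to zero as $r\to\infty$, uniformly in all other data.

## 2 The EDM based embedding with adversarial positive outliers

Let $p_1,\dots,p_n\in\mathbb R^r$ and $\overline D_{ij}=\|p_i-p_j\|^2$. Let $\mathcal E^n$ be the convex cone of $n\times n$ EDMs of any embedding dimension, and let $\Omega$ be the symmetric set of observed pairs.

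**Assumption 1.** The points are independent samples from a log-concave density on $\mathbb R^r$. Each unordered pair of distinct indices is observed with probability $d/n$, independently of everything else, where $C_0r^3\log^5n\le d\le n$ for a large absolute constant $C_0$.

Thus about $d$ distances are observed at each point. Put $[A]_\Omega=(nd)^{-1}\sum_{(i,j)\in\Omega}A_{ij}$. The data are
$$Y=\overline D+\overline S+N\quad\text{on }\Omega,$$
where $\overline S\ge0$ is the outlier matrix and $N$ is noise. Both are symmetric and supported on $\Omega$, and both may depend arbitrarily on the points and on $\Omega$. We call $\overline S$, or its support, *$\varepsilon$-sparse* if each row has at most $\varepsilon d$ nonzero entries.

We study the model
$$\min\Big\{\tfrac12[(Y-D-S)^2]_\Omega+\lambda_D[D]+\lambda_S[S]_\Omega:\ D\in\mathcal E^n,\ S\ge0\Big\},\tag{1}$$
where $S$ is symmetric and supported on $\Omega$. If $J$ is the centering matrix, the nuclear norm of $-JDJ$ equals $n[D]$. Hence (1) is the nuclear norm $l_1$-minimization model of [24] with rescaled parameters. Its noiseless form is
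$$\min\big\{\lambda_D[D]+\lambda_S[S]_\Omega:\ D+S=Y\text{ on }\Omega,\ D\in\mathcal E^n,\ S\ge0\big\}.\tag{2}$$
We assume that $\lambda_S>0$ and $0\le\lambda_D\le\lambda_S/2$.

When $N=0$, passing from $\overline D$ to $\overline D+f$ changes the objective of (2) by
$$\Delta(f)=\lambda_D[f]-\lambda_S[f]_\Omega .$$
For $d=n$, every choice $\lambda_D<\lambda_S$ therefore gives the same problem, namely to maximize $[D]$ over EDMs below $Y$. For $\lambda_D\ge\lambda_S$, the matrix $D=0$ is optimal. So the restriction on the parameters loses nothing in this case.

**Definition 1.** The *outlier tolerance* $\varepsilon^*$ is $k/d$, where $k\le n$ is the largest integer such that, for $N=0$ and every $(k/d)$-sparse $\overline S\ge0$, the pair $(\overline D,\overline S)$ is the unique optimal solution of (2). We put $\varepsilon^*=0$ if there is no such integer.

Write $p_i=A_0x_i+b_0$, where $A_0$ is invertible and the law $\mu$ of $x_i$ has mean zero and identity covariance. By Klartag's theorem [18], for $r\ge2$,
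$$\operatorname{Var}_\mu G\le C_P\,\mathbb E\|\nabla G\|^2,\qquad 1\le C_P\le C\log r,\tag{3}$$
for all locally Lipschitz $G$. By [1], inequality (3) implies
$$\mathbb E\exp\big((G-\mathbb EG)/\sqrt{C_P}\big)\le3\quad\text{for every 1-Lipschitz }G.\tag{4}$$
We also use the following classical facts [2]. For a unit vector $u$, the function $s\mapsto\mathbb P(\langle u,x\rangle\ge s)$ is log-concave, is at least $e^{-1}$ at $s=0$, and is at most $2e^{-cs}$ for $s\ge0$.

## 3 Recovery error bounds

Until Proposition 4, we assume that $r$ exceeds a large absolute constant $r_0$. Note that $n\ge r^3$. Let $x,y$ be independent with law $\mu$. For $G\in L^2(\mu)$,
$$\|\mathbb EG(y)y\|\le(\operatorname{Var}G)^{1/2},\qquad \|\mathbb EG(y)(yy^T-I)\|\le2\sqrt{C_P}\,\|G\|_{L^2}.\tag{5}$$
Both bounds follow from the Cauchy–Schwarz inequality. For the second, (3) gives $\operatorname{Var}(y^TQy)\le4C_P\|Q\|^2$ for symmetric $Q$.

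**Lemma 1.** *Let $\psi\in C^2(\mathbb R)$ satisfy $|\psi'|,|\psi''|\le1$. For $s>0$, put $m(x)=\mathbb E_y\psi(s\langle x,y\rangle)y$ and $c_\psi=\mathbb E\psi'(s\langle x,y\rangle)$. Then*
$$\big(\mathbb E\|m(x)-sc_\psi x\|^2\big)^{1/2}\le sC_P(3+s\sqrt r).\tag{6}$$
*Moreover, if $h\in C^1(\mathbb R)$, $|h'|\le1$ and $\xi$ is standard normal, then*
$$|\mathbb Eh(\langle x,y\rangle/\sqrt r)-\mathbb Eh(\xi)|\le8C_P/\sqrt r.\tag{7}$$

*Proof.* Let $\alpha_k(x)=\mathbb E_y\psi^{(k)}(s\langle x,y\rangle)$. By (5), $\alpha_0$ and $\alpha_1$ are $s$-Lipschitz, so their variances are at most $s^2C_P$. The mean of $m(x)-sc_\psi x$ is $\mathbb E\alpha_0(y)y$, which has norm at most $s\sqrt{C_P}$. Its Jacobian is
$$s\,\mathbb E_y\psi'(s\langle x,y\rangle)(yy^T-I)+s(\alpha_1(x)-c_\psi)I,$$
whose root mean square Frobenius norm is at most $s\sqrt{C_P}(2+s\sqrt r)$. Applying (3) to each coordinate proves (6).

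Take $s=r^{-1/2}$ and $\eta=s\langle x,y\rangle$. Since $\mathbb E\eta\psi(\eta)=s\,\mathbb E\langle m(x),x\rangle$, inequality (6) gives
$$|\mathbb E\eta\psi(\eta)-\mathbb E\psi'(\eta)|\le4C_P/\sqrt r.$$
Stein's equation $\psi'(u)-u\psi(u)=h(u)-\mathbb Eh(\xi)$ has a solution with $|\psi'|,|\psi''|\le2$ [6, Lemma 2.4]. This proves (7). $\square$

We now define the weights. Set
$$t=\frac1{20}\sqrt{\frac{\log r}{r}},\qquad L=r^{0.01},\qquad \varphi(u)=\frac{Le^u}{L+e^u}.$$
The function $\varphi$ and its first three derivatives are bounded by $L$. Let $c_k=\mathbb E\varphi^{(k)}(t\langle x,y\rangle)$ for $k=0,1$, and put
$$w(x,y)=\varphi(t\langle x,y\rangle)/c_0,\qquad t_*=tc_1/c_0,\qquad \tilde x=(1,x),\qquad g(x)=\mathbb E_yw(x,y)\tilde y.$$
Call $x$ *typical* if $\|x\|\le2\sqrt r$ and $\|g(x)-(1,t_*x)\|\le r^{-0.45}$. Projecting $w$ off the affine functions in each variable gives the kernel
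$$w^\circ(x,y)=w(x,y)-\langle g(x),\tilde y\rangle-\langle\tilde x,g(y)\rangle+\tilde x^TM\tilde y,\qquad M=\mathbb Ew(x,y)\tilde x\tilde y^T.\tag{8}$$

**Lemma 2.** *We have $0\le w\le3L$ and $t/2\le t_*\le t$. A point is atypical with probability at most $\exp(-r^{0.03})$. The integral operator on $L^2(\mu)$ with kernel $w^\circ$ has norm $\lesssim Lt^2$.*

*Proof.* We have $\varphi-\varphi'=\varphi^2/L\le e^{2u}/L$ and $\mathbb Ee^{2t\sqrt r\xi}=L^{1/2}$. By (7), $c_0\ge\varphi(0)/2-o(1)\ge1/3$ and $0\le c_0-c_1\le L^{-1/2}+o(1)$. This proves the first assertion.

Let $\psi=\varphi/L$ and $s=t$. By Lemma 1 and the variance bound for $\alpha_0$, the function $\|g(x)-(1,t_*x)\|$ has mean $\lesssim Lt$. The Jacobian of $g$ has spectral norm at most $3Lt$, so this function is $4Lt$-Lipschitz. Since $Lt\lesssim r^{-0.49}$, the second assertion follows by applying (4) to it and to $\|x\|$.

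Finally, let $G$ be orthogonal to the affine functions, with $\|G\|_{L^2}=1$. The function $H(x)=\mathbb E_yw(x,y)G(y)$ has Hessian
$$\frac{Lt^2}{c_0}\Big(\mathbb E_y\psi''(t\langle x,y\rangle)G(y)(yy^T-I)+k(x)I\Big),\qquad k(x)=\mathbb E_y\psi''(t\langle x,y\rangle)G(y).$$
By (5), $k$ and $\alpha_2$ are $t$-Lipschitz. Since $\mathbb EG=0$, we have $|\mathbb Ek|=|\mathbb EG\alpha_2|\le t\sqrt{C_P}$, and hence $\|k\|_{L^2}\le2t\sqrt{C_P}$. The root mean square Frobenius norm of the Hessian is therefore $\lesssim Lt^2(1+t\sqrt r)\lesssim Lt^2$. Apply (3) to the coordinates of $\nabla H$, and then to $H(x)-\langle\mathbb E\nabla H,x\rangle$. It follows that $H$ is within $L^2$ distance $\lesssim Lt^2$ of an affine function. $\square$

Next we pass to the sample. Let $U$ be the set of indices of typical points, and define
$$\Sigma=\operatorname{av}_{j\in U}\tilde x_j\tilde x_j^T,\qquad a_i=\Sigma^{-1/2}\tilde x_i,\qquad \mathbf e=\Sigma^{1/2}(1,0,\dots,0)^T .$$
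Whenever $\Sigma$ is invertible,
$$\langle\mathbf e,a_i\rangle=1,\qquad\|\mathbf e\|\le1,\qquad\operatorname{av}_{j\in U}a_ja_j^T=I,\qquad\operatorname{av}_{j\in U}a_j=\mathbf e.$$
Let $W_{ij}=w(x_i,x_j)$ on $U^2=U\times U$, and $W_{ij}=1$ elsewhere.

**Proposition 1.** *With probability at least $1-Cn^{-1/10}$, we have $\|\Sigma-I\|_2\le r^{-0.45}$ and the following statements hold.*

*(a) $\operatorname{av}_{j\in U}\langle u,a_j\rangle^4\lesssim\|u\|^4$ for all $u$. Moreover, $\operatorname{av}_{j\notin U}(1+\|a_j\|)\le r^{-4}$ and $\max_j\|a_j\|\le C\sqrt r\log n$.*

*(b) $\|\operatorname{av}_jW_{ij}a_j-\mathbf e-t_*1_{\{i\in U\}}a_i\|\le r^{-0.4}$ for every $i$.*

*(c) If vectors $z_i$ satisfy $\sum_{i\in U}z_ia_i^T=0$ and $Z_{ij}=\langle z_i,z_j\rangle$, then $[WZ1_{U^2}]\le r^{-0.6}\operatorname{av}_{i\in U}\|z_i\|^2$.*

*Proof.* Suppose that $\chi_j\in\mathbb R^k$ are i.i.d., $\|\chi_j\|^2\le R$ and $\|\mathbb E\chi_j\chi_j^T\|_2\le v$. The matrix Bernstein inequality [22] gives
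$$\mathbb P\big(\|\operatorname{av}_j\chi_j\chi_j^T-\mathbb E\chi_1\chi_1^T\|_2>u\big)\le2k\exp\Big(-\frac{nu^2}{2R(v+u)}\Big).$$
The choice $\chi_j=\tilde x_j1_{\{j\in U\}}$, together with Lemma 2, proves the bound on $\Sigma$. For $\chi_j=(x_jx_j^T-I)1_{\{j\in U\}}$, regarded as a vector, take $R=17r^2$, $v=4C_P$ and $u=C_P$. This gives the fourth moment bound.

By Lemma 2, the first two moments of $\|\tilde x_j\|1_{\{j\notin U\}}$ decay faster than any power of $r$. Chebyshev's inequality gives the second bound in (a), and (4) gives the third.

For $i\notin U$, statement (b) follows from (a). For $i\in U$, condition on $x_i$. The vectors $w(x_i,x_j)\tilde x_j1_{\{j\in U\}}$, $j\ne i$, are independent and have norm at most $9L\sqrt r$. Their common mean is within $r^{-1}$ of $g(x_i)$. By the vector Bernstein inequality [22], their average is within $r^{-0.45}$ of this mean, except with probability $Cr\exp(-cnr^{-1.92})$. The terms with $j=i$ or $j\notin U$ contribute $O(r^{-1})$. A union bound, typicality and multiplication by $\Sigma^{-1/2}$ prove (b).

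For (c), Bessel's inequality gives $\|g(x)\|\le3L$ and $\|M\|\le3L$. Hence $\mathbb Ew^\circ(x,y)^4\le CL^4$, and $|w^\circ(x,x)|\le CLr$ for typical $x$. Let $W^\circ$ have zero diagonal and off-diagonal entries $w^\circ(x_i,x_j)$. Let $\Gamma$ be the Gram matrix of the functions $\omega_i=w^\circ(x_i,\cdot)\in L^2(\mu)$.

Conditionally on $x_i,x_j$, the $(i,j)$ entry of the matrix square $(W^\circ)^2$ is a sum of $n-2$ independent terms with mean $\Gamma_{ij}$, or of $n-1$ such terms if $i=j$. Computing variances gives
$$\mathbb E\|n^{-2}(W^\circ)^2-n^{-1}\Gamma\|^2\le CL^4/n,\qquad \mathbb E\|\operatorname{av}_i\omega_i\otimes\omega_i-\mathbb E\,\omega_1\otimes\omega_1\|_{\rm HS}^2\le CL^4/n.$$
The operator $\operatorname{av}_i\omega_i\otimes\omega_i$ has the same norm as $\Gamma/n$, and its mean is the square of the operator in Lemma 2. Thus, with probability at least $1-Cn^{-1/10}$,
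$$\|W^\circ/n\|_2^2\lesssim L^2t^4+L^2n^{-0.45}\lesssim r^{-1.33}.$$
The last three terms of (8) are orthogonal to $Z$ on $U^2$. The diagonal of $w^\circ$ adds at most $CLr/n$ to the spectral norm. This proves (c). $\square$

Corrupted pairs may have weights as large as $3L$. The next proposition removes this factor on the pairs where a Gram matrix is substantially negative. Put $\delta=r^{-0.02}$.

**Proposition 2.** *With probability at least $1-Cn^{-1/10}$, the following holds for every $I\subseteq U$, all vectors $(\zeta_i)_{i\in I}$ of norm at most one in any dimension, and every set $B$ with at most $tn$ pairs in each row:*
$$\sum_{\substack{(i,j)\in B\cap I^2\\ \langle\zeta_i,\zeta_j\rangle<-\delta}}W_{ij}\le2\,\#\{(i,j)\in I^2:\langle\zeta_i,\zeta_j\rangle<-\delta/2\}+r^{-0.6}n|I|.\tag{9}$$

*Proof.* Let $k=|I|$. The left side is at most $3Lk^2$, so we may assume that $k>n/r$. By adding a separate coordinate to each $\zeta_i$, we may also assume that $\|\zeta_i\|=1$.

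Label each $i\in I$ by the signs of the inner products of $\zeta_i$ with $\ell=\lceil C\delta^{-2}\log r\rceil$ independent Gaussian vectors. Two labels disagree in a given position with probability $\pi^{-1}\arccos\langle\zeta_i,\zeta_j\rangle$. Let $\mathcal G$ consist of the pairs whose fraction of disagreements exceeds the midpoint of $\pi^{-1}\arccos(-\delta/2)$ and $\pi^{-1}\arccos(-\delta)$.

Call a pair misclassified if it has inner product below $-\delta$ and lies outside $\mathcal G$, or has inner product at least $-\delta/2$ and lies in $\mathcal G$. By Hoeffding's inequality, some labeling misclassifies at most $k^2/r$ pairs. It therefore suffices to show that, for every labeling,
$$\sum_{(i,j)\in B\cap\mathcal G}W_{ij}\le2|\mathcal G|+r^{-0.65}nk.\tag{10}$$

Every row contributes at most $3Ltn$ to the left side. Rows of $\mathcal G$ with more than $3Ltn$ entries are thus accounted for by the right side. Delete these rows, and call the remaining set $\mathcal G'$. It is determined by $I$ and the labels.

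Now fix an arbitrary $I\subseteq\{1,\dots,n\}$ and arbitrary labels before the points are drawn. Put
$$X=\sum_{(i,j)\in\mathcal G'}\big(w(x_i,x_j)1_{\{j\in U\}}-2\big).$$
For $I'\subseteq I$, let $X_{I'}$ be the part of this sum with $i\notin I'$ and $j\in I'$. Then $X$ is the average of $4X_{I'}$ over all subsets $I'$.

Condition on $(x_j)_{j\in I'}$, and suppose that $\|\sum_{j\in I'\cap U}x_jx_j^T\|_2\le2n$. Then $X_{I'}$ is a sum of at most $k$ functions of distinct independent points $x_i$. Each has nonpositive mean, because $\mathbb E_xw(x,x_j)\le2$ for typical $x_j$. Each has Lipschitz constant at most
$$\vartheta=t\cdot3L\sqrt{3Ltn}\cdot\sqrt{2n}\lesssim r^{-0.735}n.$$
The supposition holds for every $I'$ when $\|\Sigma\|_2\le2$. By (4) and Jensen's inequality,
$$\mathbb E\Big(\exp\big(X/(4\vartheta\sqrt{C_P})\big)1_{\{\|\Sigma\|_2\le2\}}\Big)\le3^k.$$
Consequently,
$$\mathbb P\big(X>r^{-0.65}nk,\ \|\Sigma\|_2\le2\big)\le3^k\exp(-r^{0.08}k).$$
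There are at most $(er)^k2^{\ell k}$ choices of $I$ and the labels, and $\ell\lesssim r^{0.04}$. A union bound over these choices and over $k>n/r$, together with Proposition 1, proves (10). $\square$

From now on we work on the events of Propositions 1 and 2. Let $D\in\mathcal E^n$ be realized by points $y_i$, and put $f=D-\overline D$. Fit the least squares regression of $y_i$ on $a_i$ over $i\in U$, and let $z_i$, $1\le i\le n$, be the residuals. Then $\sum_{i\in U}z_ia_i^T=0$. Both $p_i$ and the constant $1$ are linear functions of $a_i$, so expanding the squared distances gives
$$f=T-2Z,\qquad T_{ij}=\langle v_i,a_j\rangle+\langle a_i,v_j\rangle,\qquad Z_{ij}=\langle z_i,z_j\rangle\tag{11}$$
for some $v_i\in\mathbb R^{r+1}$.

Replacing $v_i$ by $v_i+Qa_i$ with $Q$ skew-symmetric leaves $T$ unchanged. Among these choices we take one that minimizes $\operatorname{av}_{i\in U}\|v_i\|$. Define
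$$F=[|f|],\qquad V=\operatorname{av}_i\|v_i\|,\qquad\tau=\operatorname{av}_{i\in U}\|z_i\|^2.$$
Since $f_{ii}=0$, we have
$$\|z_i\|^2=\langle a_i,v_i\rangle.\tag{12}$$
Proposition 1(a) then gives $\operatorname{av}_{i\notin U}\|z_i\|\le r^{-2}V^{1/2}$, and so
$$[|Z|1_{(U^2)^c}]\le2r^{-2}(V+\tau).\tag{13}$$

**Lemma 3.** $V\le r^{0.32}F+r^{-0.19}\tau$.

*Proof.* By the optimality condition for the choice of $v_i$, there are vectors $\theta_1,\dots,\theta_n$ such that $\|\theta_i\|\le1$, $\langle\theta_i,v_i\rangle=\|v_i\|$, and $\Theta=\operatorname{av}_{i\in U}\theta_ia_i^T$ is symmetric. Bessel's inequality gives $\|\Theta\|\le1$. On $U^2$, define
$$K^0_{ij}=\langle\theta_i,a_j\rangle+\langle a_i,\theta_j\rangle-a_i^T\Theta a_j.$$
Then $\operatorname{av}_{j\in U}K^0_{ij}a_j=\theta_i$ for $i\in U$, and $[K^0Z1_{U^2}]=0$. Proposition 1(a) and Minkowski's inequality give $[(K^0)^41_{U^2}]\lesssim1$. Hence the set
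$$U'=\{i\in U:\operatorname{av}_{j\in U}(K^0_{ij})^4\le r^{0.8}\}$$
omits a fraction $\lesssim r^{-0.8}$ of all indices.

Define a symmetric matrix $K$ as follows. Put $K_{ij}=K^0_{ij}$ if $i,j\in U'$. Put $K_{ij}=K_{ji}=\langle\theta_i,a_j\rangle$ if $i\notin U'$ and $j\in U'$. Put $K_{ij}=0$ otherwise. Finally, replace by zero every entry of absolute value greater than $r^{0.31}$. We claim that
$$\|\operatorname{av}_jK_{ij}a_j-\theta_i\|\le1/2\quad\text{for all }i.\tag{14}$$

To check this, take the inner product with a unit vector and use Hölder's inequality with Proposition 1(a). For $i\in U'$, there are three errors:

- the truncation contributes $\lesssim r^{0.6}r^{-0.62}$;
- removing the entries $K^0_{ij}$ with $j\in U\setminus U'$ contributes $\lesssim r^{0.2}r^{-0.4}$;
- inserting the entries $K_{ij}$ with $j\notin U'$ contributes $\lesssim r^{0.31}(r^{-0.6}+r^{-4})$.

For $i\notin U'$, compare with $\operatorname{av}_{j\in U}\langle\theta_i,a_j\rangle a_j=\theta_i$. The error is $\lesssim r^{-0.62}+r^{-0.4}$. This proves (14).

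The same moment bounds give $[(K-K^0)^21_{U^2}]\lesssim r^{-0.4}$, while $[Z^21_{U^2}]\le\tau^2$. By (14) and (13),
$$V\le[KT]=[Kf]+2[KZ]\le r^{0.31}F+r^{-0.195}\tau+4r^{-1.69}(V+\tau).$$
The lemma follows. $\square$

We can now prove the main inequality for complete observations.

**Proposition 3.** *For every $D\in\mathcal E^n$ and every symmetric set $B$ with at most $tn/50$ pairs in each row,*
$$F+t\tau\le-4[f]+8L[f_+1_{B^c}].\tag{15}$$

*Proof.* Put $\beta=[f_+1_B]$ and $\nu=[f_+1_{B^c}]$. Let $\mathcal R$ denote any term bounded by $o(1)(F+t\tau)$. By Lemma 3, $r^{-0.33}V$ is such a term. Proposition 1(a) gives $[|T|1_B]\lesssim t^{3/4}V$, so $L[|T|1_B]=\mathcal R$. Using $2|Z_{ij}|\le\|z_i\|^2+\|z_j\|^2$ and (13), we obtain
$$\beta\le t\tau/25+\mathcal R.\tag{16}$$

We first bound $[Wf]$ from below. Since $[Z]\ge0$, we have $[f]\le2\operatorname{av}_i\langle v_i,\mathbf e\rangle+\mathcal R$. By Proposition 1(b) and (12),
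$$[WT]\ge2\operatorname{av}_i\langle v_i,\mathbf e\rangle+2t_*\tau-\mathcal R.$$
Proposition 1(c) and (13) give $[WZ]\le\mathcal R$. Therefore
$$[Wf]\ge[f]+t\tau-\mathcal R.\tag{17}$$

In the other direction, $0\le W\le3L$ gives
$$[Wf]\le3L\nu+2[WZ_-1_{B\cap U^2}]+\mathcal R.\tag{18}$$
To estimate the middle term, put
$$R=r^{0.14},\qquad q_i=\delta\|z_i\|^2+R\|v_i\|,\qquad I_s=\{i\in U:q_i\le s\le\|z_i\|^2/\delta\}.$$
Suppose that $i,j\in U$ and $-Z_{ij}>s\ge\max(q_i,q_j)$. Then $s<\|z_i\|\sqrt{s/\delta}$, and likewise for $j$, so $i,j\in I_s$. Consequently, on $U^2$,
$$(Z_{ij})_-\le q_i+q_j+\int_0^\infty1\{i,j\in I_s,\ Z_{ij}<-s\}\,ds.$$

Apply (9) to $I_s$ and $\zeta_i=\sqrt{\delta/s}\,z_i$, and integrate over $s$. Since $\int_0^\infty|I_s|\,ds\le n\tau/\delta$,
$$[WZ_-1_{B\cap U^2}]\le6Lt(\delta\tau+RV)+r^{-0.58}\tau+2[H]\le2[H]+\mathcal R,$$
where
$$H_{ij}=\int_0^\infty1\{i,j\in I_s,\ Z_{ij}<-s/2\}\,ds\le2(Z_{ij})_-.$$

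Let $O_{ij}=|\langle v_i,a_j\rangle|\,1\{|\langle v_i,a_j\rangle|>R\|v_i\|/4\}$. If $H_{ij}>0$, then $2(Z_{ij})_->R\max(\|v_i\|,\|v_j\|)$, and hence
$$2(Z_{ij})_-=f_{ij}-T_{ij}\le(f_{ij})_++O_{ij}+O_{ji}+(Z_{ij})_-.$$
The fourth moment bound gives $[O1_{U^2}]\lesssim R^{-3}V$. Thus $[H]\le2(\beta+\nu)+\mathcal R$.

Combining this with (17) and (18) gives
$$t\tau\le-[f]+8\beta+(3L+8)\nu+\mathcal R.$$
Add the identity $F=-[f]+2\beta+2\nu$ and use (16). We obtain
$$F+t\tau\le-2[f]+0.4\,t\tau+4L\nu+\mathcal R,$$
which implies (15) for $r\ge r_0$. $\square$

The next proposition transfers (15) to the observed pairs. It holds for every $r\ge1$.

**Proposition 4.** *Under Assumption 1, with probability at least $1-Cn^{-1/10}$, the following holds. For every $D\in\mathcal E^n$ and every symmetric $c\sqrt{\log(2r)/r}$-sparse set $B\subseteq\Omega$, the matrix $f=D-\overline D$ satisfies*
$$\Delta(f)\ge\lambda_S\Big(\tfrac1{12}[|f|]-Cr^{0.01}[f_+1_{B^c}]_\Omega\Big).\tag{19}$$

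*Proof.* If $r<r_0$, append $r_0-r$ independent Gaussian coordinates to each point, and add their EDM to both $D$ and $\overline D$. This preserves log-concavity and leaves $f$ unchanged. So we may assume that $r\ge r_0$ and that $B$ is $(t/200)$-sparse. Condition on the points.

For any matrix $A=T-2Z$ of the form (11), with arbitrary $v_i$ and $z_i$, call $\operatorname{av}_i(\|v_i\|+\|z_i\|^2)$ the *size* of this representation. Let $\Xi$ be the symmetric matrix with independent random signs on $\Omega$ and zeros elsewhere. If the size is at most one, then
$$\frac{|\langle\Xi,A\rangle|}{nd}\le\frac2d\Big(\max_i\Big\|\sum_j\Xi_{ij}a_j\Big\|+\|\Xi\|_2\Big).$$
By the matrix Bernstein inequality and Proposition 1(a), the right side has $L^{\log n}$ norm at most $C\sqrt r\log n\sqrt{\log n/d}$.

Apply symmetrization, the contraction principle [20, Theorem 4.12] and Markov's inequality to this moment. With probability at least $1-C/n$, all such $A$ satisfy
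$$\big|[A]_\Omega-[A1_{\{i\ne j\}}]\big|+\big|[A_+]_\Omega-[A_+1_{\{i\ne j\}}]\big|\le\gamma\cdot\text{size},\qquad\gamma=\frac{C}{r\log n}.\tag{20}$$

Taking $B=\emptyset$ in (15) gives $\tau\le r^{0.52}F$. Lemma 3 then gives $V\le2r^{0.33}F$. By (12), $f$ has size at most $V+\tau+V\max_j\|a_j\|\le Cr^{0.83}(\log n)F$. So the right side of (20) is at most $r^{-0.1}F$ when $A=f$.

Let $k=\lfloor tn/100\rfloor$. Choose $B_0$ to maximize $[f_+1_{B_0}]$ among sets with at most $k$ pairs in each row and column. This bipartite matching problem has an integral linear programming relaxation. Since $f$ is symmetric, its row and column multipliers can be taken equal. Duality therefore provides $q_i\ge0$, with mean $\bar q$, such that
$$[f_+1_{B_0^c}]=[G]-2(k/n)\bar q,\qquad G_{ij}=\min\{(f_{ij})_+,q_i+q_j\}=(f_{ij})_+-(f_{ij}-q_i-q_j)_+.$$

Write $\nu_\Omega=[f_+1_{B^c}]_\Omega$. The sparsity of $B$ gives $[G]_\Omega\le\nu_\Omega+t\bar q/100$. Subtracting $q_i+q_j$ from $f_{ij}$ replaces $v_i$ by $v_i-q_i\mathbf e$, which increases the size by at most $\bar q$. By (20),
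$$[f_+1_{B_0^c}]\le\nu_\Omega+2r^{-0.1}F+(t/100+\gamma-2k/n)\bar q\le\nu_\Omega+2r^{-0.1}F.$$

Apply (15) to the union of $B_0$ and its transpose. This gives $-[f]\ge F/5-2L\nu_\Omega$. Finally, (20) gives
$$\Delta(f)\ge-(\lambda_S-\lambda_D)[f]-\lambda_Sr^{-0.1}F,$$
and (19) follows from $\lambda_S/2\le\lambda_S-\lambda_D\le\lambda_S$. $\square$

**Theorem 1.** *Under Assumption 1, with probability at least $1-Cn^{-1/10}$, the following holds for every $c\sqrt{\log(2r)/r}$-sparse $\overline S\ge0$ and every noise matrix $N$. With $\sigma=[N^2]_\Omega^{1/2}$, each optimal solution $(\widehat D,\widehat S)$ of (1) satisfies*
$$\frac1{n^2}\sum_{i,j}|\widehat D_{ij}-\overline D_{ij}|\le\frac{C(\sigma+r^{0.01}\lambda_S)^2}{\lambda_S}.$$
*In particular, if $\sigma>0$ and $\lambda_S=r^{-0.01}\sigma$, the error is at most $Cr^{0.01}\sigma$.*

*Proof.* Put $f=\widehat D-\overline D$, $h=f+\widehat S-\overline S$ and $H=[h^2]_\Omega^{1/2}$. By Chernoff's inequality we may assume that $|\Omega|\le4nd$, so $[|h|]_\Omega\le2H$. Comparing the objective with its value at $(\overline D,\overline S)$ gives
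$$H^2/2+\Delta(f)\le(\sigma+2\lambda_S)H.$$
Outside the support $B$ of $\overline S$, we have $f=h-\widehat S\le h$. Hence $[f_+1_{B^c}]_\Omega\le2H$. By (19),
$$\lambda_S[|f|]/12\le(\sigma+Cr^{0.01}\lambda_S)H-H^2/2.$$
Maximizing the right side over $H$ completes the proof. $\square$

Unlike [24, Theorem 1], this bound vanishes with the noise and does not depend on the size of the outliers or, within the stated range, on their number. On the other hand, it needs a sample size of order $r^3n\log^5n$, which is larger than that in [24].

## 4 Exact recovery and the outlier tolerance

We first construct outliers that defeat the model. The false configuration keeps essentially only the norms of the true points.

**Proposition 5.** *Suppose that Assumption 1 holds, $r\ge r_0$ and $1\le s\le\log^2r$. Outside an event of probability $C/n$, the condition*
$$\mathbb P_y\big(\langle x_i,y\rangle>s\|x_i\|\big)\le r^{-1/2}\quad\text{for all }i\tag{21}$$
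*implies that there is a $(Cs/\sqrt r)$-sparse $\overline S\ge0$ for which $(\overline D,\overline S)$ is not optimal in (2) with $N=0$.*

*Proof.* Let $k=\lfloor\sqrt r/(4s)\rfloor-1$. Since $k$ is large and $2\sqrt{15}<8$, Friedman's theorem [13] provides a 16-regular graph on $k$ vertices whose adjacency matrix $A$ has second largest eigenvalue at most $8$. The matrix
$$\frac{k}{k+1}\Big(I-\frac A8+\frac{\mathbf 1\mathbf 1^T}k\Big)$$
is positive semidefinite, has unit diagonal and annihilates $\mathbf 1$. It is thus the Gram matrix of unit vectors $\zeta_1,\dots,\zeta_k$ with sum zero. Unless $a$ and $b$ are adjacent, $\langle\zeta_a,\zeta_b\rangle\ge1/(k+1)\ge4s/\sqrt r$.

Put $\beta_i=(\|x_i\|^2+s^2)^{1/2}$. Sort the indices by $\beta_i$ and assign them cyclically to $k$ blocks. Each block has at most $\lceil n/k\rceil$ indices, and the block sums of the $\beta_i$ differ by at most $\max_i\beta_i$. Let $b(i)$ be the block of $i$, and define
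$$y_i=\beta_i\zeta_{b(i)},\qquad f_{ij}=\|y_i-y_j\|^2-\|x_i-x_j\|^2.$$
By (4), we may assume that $\max_i\beta_i\le C\sqrt r\log n$. Then $\|\operatorname{av}_iy_i\|\le k\max_i\beta_i/n=o(1)$, and
$$[f]\ge2s^2-2\|\operatorname{av}_iy_i\|^2\ge1.$$
Also, $\mathbb E([f]_\Omega-[f])^2\le2\,\mathbb E[f^2]/(nd)\le Cr^2/(nd)$. So, outside an event of probability $C/n$, we have $[f]_\Omega\ge\frac34[f]$, and hence $\Delta(f)<0$.

Suppose that $b(i)$ and $b(j)$ are not adjacent, $\|x_j\|\ge\sqrt r/2$, and $\langle x_i,x_j\rangle\le s\|x_i\|$. Then
$$\tfrac12f_{ij}=s^2+\langle x_i,x_j\rangle-\beta_i\beta_j\langle\zeta_{b(i)},\zeta_{b(j)}\rangle\le s^2+s\|x_i\|-2s\beta_i\le0.$$
In each row, the first condition fails for at most $16\lceil n/k\rceil$ indices $j$. By (21), (4) and Hoeffding's inequality, the other two fail for at most $3n/\sqrt r$ indices. Chernoff's inequality now shows that $f_+1_\Omega$ is $(Cs/\sqrt r)$-sparse. The exceptional probabilities total at most $C/n$.

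Let $\kappa>0$ be the smallest eigenvalue of $A_0^TA_0$. The matrix $\overline D+\kappa f$ is the EDM of the points
$$\big((A_0^TA_0-\kappa I)^{1/2}x_i,\ \sqrt\kappa\,y_i\big).$$
For $\overline S=\kappa f_+1_\Omega$, the pair $(\overline D+\kappa f,\ \kappa f_-1_\Omega)$ is feasible in (2). Its objective differs from that of $(\overline D,\overline S)$ by $\kappa\Delta(f)<0$. $\square$

Let $K_\mu\in[1,\infty]$ be the least number such that $\mathbb P(\langle u,x\rangle>s)\le2\exp(-s^2/K_\mu^2)$ for all unit vectors $u$ and all $s\ge0$. It is bounded by an absolute constant for Gaussian laws and for uniform laws on ellipsoids and boxes.

**Theorem 2.** *Under Assumption 1, the following statements hold with probability at least $1-Cn^{-1/10}$.*

*(i) For every $r\ge1$,*
$$\varepsilon^*\ge c\sqrt{\frac{\log(2r)}r}.$$

*(ii) If $r\ge r_0$ and $n\le\exp(r^{1/5})$, then*
$$\varepsilon^*\le C\sqrt{\frac{\log r}r}.$$

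*(iii) If $r\ge r_0$, then, with no upper restriction on $n$,*
$$\varepsilon^*\le C\min\{K_\mu,\sqrt{\log r}\}\sqrt{\frac{\log r}r}.$$

*Proof.* Let $\overline S$ be $c\sqrt{\log(2r)/r}$-sparse with support $B$, and let $(D,S)$ be feasible in (2). Then $f=D-\overline D=-S\le0$ on $\Omega\setminus B$. By (19), the objective exceeds that of $(\overline D,\overline S)$ by at least $\lambda_S[|f|]/12$. This is positive unless $(D,S)=(\overline D,\overline S)$, which proves (i).

Condition (21) always holds for $s=\min\{K_\mu\sqrt{\log r},C\log r\}$. Proposition 5 therefore gives (iii).

For (ii), choose a $C^1$ function $h:\mathbb R\to[0,1]$ with $|h'|\le1$ that vanishes below $\sqrt{\log r}$ and equals one above $\sqrt{\log r}+2$. By (5), the function $\alpha(x)=\mathbb E_yh(\langle x,y\rangle/\sqrt r)$ is $r^{-1/2}$-Lipschitz. By (7), its mean is $\lesssim r^{-1/2}$. Since $n\le\exp(r^{1/5})$, inequality (4) shows that, with probability at least $1-C/n$, all points satisfy $\alpha(x_i)\le r^{-1/4}$ and $\|x_i\|\ge\sqrt r/2$.

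Put $Q_i(s)=\mathbb P_y(\langle x_i,y\rangle\ge s\|x_i\|)$ and $s_0=3\sqrt{\log r}$. Then $Q_i(s_0)\le r^{-1/4}$. Since $Q_i$ is log-concave and $Q_i(0)\ge e^{-1}$,
$$Q_i(3s_0)\le Q_i(s_0)^3/Q_i(0)^2\le e^2r^{-3/4}.$$
Thus (21) holds with $s=3s_0$, and Proposition 5 gives (ii). $\square$

**Remark 1.** In the range of (i), the embedding dimension and the outlier support are recovered exactly, however small the nonzero outliers are. For fixed $r$, the tolerated fraction stays bounded away from zero as $n\to\infty$, even when the incoherence parameter is unbounded. The constants produced by the proof, especially $r_0$, are far too large for numerical use.

## 5 Examples

The following examples show that both the sign of the outliers and the distribution of the points matter in Theorem 2(i).

**Example 1 (outliers of arbitrary sign).** In (2), drop the constraint $S\ge0$ and replace $[S]_\Omega$ by $[|S|]_\Omega$. Let Assumption 1 hold with $r\ge r_0$. We show that, with probability at least $1-C/n$, some $(C/\sqrt r)$-sparse signed outlier matrix defeats this model for all $\lambda_D\ge0$ and $\lambda_S>0$.

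Split the indices into $k=\lfloor\sqrt r/10\rfloor$ nearly equal blocks, and let $B$ be the set of pairs lying in a common block. Take orthonormal vectors $\zeta_1,\dots,\zeta_k$, and put
$$y_i=\|x_i\|\zeta_{b(i)},\qquad f_{ij}=\|y_i-y_j\|^2-\|x_i-x_j\|^2=2\langle x_i,x_j\rangle-2\langle y_i,y_j\rangle.$$
Let $G=|f|1_B-|f|1_{B^c}$. Then $G_{ij}\ge2\langle y_i,y_j\rangle-2|\langle x_i,x_j\rangle|$ and $f\le-G$.

By Chebyshev's inequality, we may assume that $\operatorname{av}_i\|x_i\|\ge\sqrt r/2$ and $\|\operatorname{av}_ix_ix_i^T\|\le2\sqrt r$. Hence
$$[G]\ge\frac2k\big(\operatorname{av}_i\|x_i\|\big)^2-2\|\operatorname{av}_ix_ix_i^T\|\ge\sqrt r,$$
and so $[f]<0$. As in Proposition 5, we may also assume that $[G]_\Omega>0$ and that $B\cap\Omega$ is $(C/\sqrt r)$-sparse.

Take $\overline S=\kappa f1_{B\cap\Omega}$, with $\kappa$ as before. Replacing $\overline D$ by the EDM $\overline D+\kappa f$ changes the objective by $\kappa(\lambda_D[f]-\lambda_S[G]_\Omega)<0$. Positivity of the outliers therefore raises the tolerance by a factor of order at least $\sqrt{\log r}$.

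**Example 2 (incoherence alone).** Let $d=n$ be a multiple of $4r$. Place $n/(2r)$ points at each of the $2r$ signed coordinate vectors of $\mathbb R^r$. All leverage scores are equal, so $\mu_0=1$.

Choose two opposite clusters and two orthonormal vectors $u,u'$ orthogonal to $\mathbb R^r$. Move the two halves of the first cluster to $\pm u$, and those of the second to $\pm u'$. All norms and the centroid are unchanged, so the change $f$ in the EDM has $\Delta(f)=0$. Only distances between the two halves of a cluster increase, and there are at most $n/(4r)$ of them in each row.

With $\overline S=f_+$, the true pair is not the unique solution of (2). Thus $\varepsilon^*<1/(4r)$, and no guarantee based only on incoherence can exceed the order $1/r$.

## 6 Conclusions

The nuclear norm plus $l_1$-norm EDM model corrects a fraction of order $\sqrt{\log r/r}$ of adversarial positive outliers at every point of a log-concave sample. This order is sharp for sub-Gaussian laws, and for all log-concave laws when $n\le\exp(r^{1/5})$. For heavier tails and larger $n$, our two bounds differ by a factor of order at most $\sqrt{\log r}$, and we have not closed this gap. The leading constant and the smallest sufficient sample size also remain open. Finally, our upper bounds concern the uncorrected model. It would be interesting to know whether the rank and sparsity correction terms of [24] raise the tolerance further.
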